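# Encode, Shuffle, Analyze with Lost Fragments: The Coordination Cost of Partial Compromise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the attack model that Erlingsson et al. [1] give for the Encode, Shuffle, Analyze (ESA) framework, respondents spread report fragments over $K$ shuffler instances, some of which may collude with the analyzer. Uploads can fail, and an instance sees only its own failures. We ask how much the instances must be told about one another's losses in order to provide central accuracy.

For a fixed number of instances and a fixed loss rate, we show that this takes a number of bits linear in the number $n$ of respondents. Suppose that $t\ge1$ instances may collude, and let $\pi$ be the probability that at most $t$ of a respondent's fragments arrive. If the instances receive $b$ bits of feedback in total, then no $\varepsilon$-private protocol for $k$-bin histograms has smaller error than an estimator given
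$$O\left(\frac{n\varepsilon^2}{k\pi}+\frac b{\pi^2}\right)$$
raw samples. The bound allows any number of rounds, an honest majority, a trusted setup, and unlimited communication towards the analyzer.

For fixed $K$, $t$ and loss rate, and large $n$, we match the bound for every $b$. For $b=0$ we match it up to universal constants: the best possible noise is that of crowds of size $1/\pi$, however large the population.

## I. Introduction

A phone reports its location by sending one fragment to each of two organizations, so that its owner need not trust either one. Now and then, the phone enters a tunnel between the two uploads. If the fragments are secret shares, the one that did arrive is a random number that ruins the total, and the organization holding it cannot tell which one it is.

The organizations can repair this by comparing their lists of respondents. They can also avoid the problem by accepting only fragments that are useful alone, at a cost in accuracy. This paper shows that, under statistical privacy, they cannot escape both costs.

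### A. Splitting Trust, in Practice

The ESA architecture [2] anonymizes reports before they are analyzed, and the resulting privacy amplification is now well understood for a trusted shuffler [3]. Erlingsson et al. [1] consider partial compromise. They place $K$ shuffler instances in separate trust domains and propose *report fragmenting*, which sends each instance an independent re-randomization of a randomized backstop. Such fragments tolerate loss and need no coordination. However, each must be locally private, and averaging them reduces the variance by a factor of at most $K$.

Secret sharing gives central accuracy, through either shuffling [4], [5] or aggregation [6], [7]. Practical aggregation systems pay for this with coordination. Prio's servers exchange messages about every submission [6], and secure aggregation announces which clients survived [7].

Known lower bounds do not explain this cost. Those for non-interactive multi-server protocols [8] and multi-message shuffling [9] concern tasks such as parity learning. They cannot apply to histograms, which are easy in both models when the network is reliable. Beimel, Nissim and Omri [10] bound the number of messages among the data holders themselves.

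Work on failures has mostly been constructive. Chan, Shi and Song [12] and Vithana et al. [13] give single-server protocols, based on correlated keys among the clients, whose error grows with the number of dropouts. The converse in [13] is for Gaussian noise and linear decoders. Liang et al. [11] study unreliable links to several servers. They bound the communication between clients and servers for exact sums, assuming few failed links per client.

### B. Stranded Respondents and Feedback

Call a respondent *stranded* if at most $t$ of her fragments arrive. All that is known about her could lie with the colluding instances, so she is effectively in the local model. One would like simply to ignore the $\pi n$ stranded respondents. We show that this is impossible unless the instances are told a great deal about the losses.

The reason is that a colluding instance can replay the protocol as if it had lost other fragments. This is the residual-function attack of Halevi, Lindell and Pinkas [15]. Feedback limits the replays, because it commits the instance to some facts about its losses. Our main step shows that $b$ bits of commitment protect only $O(b/\pi^2)$ respondents' worth of information.

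That step is a second-moment relative of the correlation-estimation bound of Hadar et al. [16], and of the limits on two-party private inner products [17]. It conditions two inputs in opposite orders, as is common in information complexity [19]. We measure privacy through Fisher information, as Barnes, Chen and Özgür [18] do in the local model.

### C. Summary of Contributions

- **§III** We bound the Fisher information available to the analyzer, for any estimation task and any interactive protocol. The bound extends to correlated losses.
- **§IV** We derive lower bounds for histograms. When $k\pi/\varepsilon^2$ and $n\varepsilon^2/k$ are large, central accuracy requires $\Omega(\pi^2n)$ bits of feedback.
- **§V** We give protocols that match these bounds, with and without feedback. One uses only plain shufflers and needs no setup. The optimal dependence on $\pi$ of the feedback term remains open.

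## II. Definitions and Assumptions

### A. Differential Privacy and Histograms

Respondent $i\in[n]$ holds $x_i\in[k]$, where $k\ge2$, with one-hot encoding $e_{x_i}$. A random variable $V$ is $(\varepsilon,\delta)$-DP if $\Pr_x[V\in E]\le e^\varepsilon\Pr_{x'}[V\in E]+\delta$ for all events $E$ and all datasets $x,x'$ that differ in one record. We assume $0<\varepsilon\le1$ throughout, and take all messages and coins to be discrete.

For histograms, the $x_i$ are drawn independently from an unknown distribution $P$. The *error* of an estimate $\hat P$ is $\sup_P\mathbf E\|\hat P-P\|_1$. The letters $c$ and $C$ denote positive universal constants, and $\|\cdot\|$ is the Euclidean norm.

### B. Fragments, Losses, and Feedback

Fix $1\le t<K$. A protocol has four parts.

**Setup:** A dealer draws $\omega=(\omega_0,\dots,\omega_K)$ from any distribution, independently of the data. The string $\omega_0$ is public, and instance $j$ receives $\omega_j$. These strings include all coins of the analyzer and the instances.

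**Encoding:** Respondent $i$ computes fragments $Y_{i1},\dots,Y_{iK}$ from $x_i$, $\omega_0$ and private coins. She sends $Y_{ij}$ to instance $j$ and does not speak again. A fragment may be any bundle of messages.

**Loss:** Each fragment is lost independently with probability $\rho\in(0,1/2]$. Put $q=1-\rho$, let $S_i\subseteq[K]$ be the set of instances that respondent $i$ reached, and define
$$\pi=\Pr[\,|S_i|\le t\,].$$

**Analysis:** There are finitely many rounds. In each, instance $j$ sends the analyzer any function of $\omega_0$, $\omega_j$, its delivered fragments with their senders, and the feedback so far. The analyzer, who also knows $S=(S_1,\dots,S_n)$, then broadcasts feedback to the instances.

Let $O_j$ be everything that instance $j$ sends, and let $F$ be all the feedback. The analyzer's view is $Z=(\omega_0,S,O_1,\dots,O_K)$. A protocol *uses $b$ bits of feedback* if $F$ has entropy at most $b$ bits whenever the inputs are i.i.d.

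Shufflers and summing aggregators are special cases with $b=0$. Private messages between instances, on a fixed schedule of total length $b$, are also covered. They can be relayed through the analyzer under one-time pads from the setup.

### C. Attack Model

As in [1], the attacker monitors the network and may collude with the analyzer. It therefore knows $S$, and it reads every fragment addressed to a compromised instance, whether or not that fragment was delivered. All parties follow the protocol.

**Definition II.1.** A protocol is *$(t,\varepsilon,\delta)$-private* if, for every $T\subseteq[K]$ with $|T|\le t$, the view
$$V_T=\big(Z,\ (\omega_j)_{j\in T},\ (Y_{ij})_{i\in[n],\,j\in T}\big)$$
is $(\varepsilon,\delta)$-DP.

This guarantee is statistical. We make no claim about protocols that rely on computational tools such as homomorphic encryption.

### D. Known Results

We use three published results.

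**Lemma II.2 (van Trees inequality [20]).** Let $\theta$ have a continuously differentiable prior density on a cube in $\mathbb R^d$ that vanishes on the boundary. Suppose that the trace of the prior's Fisher information is $J_0$, and that the observation follows a smooth model whose Fisher information has trace at most $J$. Then every estimator satisfies $\mathbf E\|\hat\theta-\theta\|^2\ge d^2/(J+J_0)$.

**Lemma II.3 ([21]).** For $\delta\le\varepsilon$, every centrally $(\varepsilon,\delta)$-DP histogram estimator has error at least $c\min\{1,\sqrt{k/n}+k/(n\varepsilon)\}$.

**Lemma II.4 (Split and mix [4], [5]).** For all $M$, $N$ and $\gamma>0$ there is an $\ell=O(\log(MN/\gamma))$ with the following property. Take between $2$ and $N$ elements of $\mathbb Z_M$, and split each into $\ell$ uniformly random additive pieces. For any two such tuples of equal length and equal sum, the multisets of pieces are within total variation distance $\gamma$.

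## III. Information under Lost Fragments

In this section the inputs are i.i.d. from a smooth family $P_\theta$ with fixed support. Write $s_i=\nabla_\theta\log P_\theta(x_i)$ for the score of respondent $i$, and suppose that
$$\|s_i\|\le B,\qquad \mathbf E[s_is_i^\top]\preceq\lambda I.$$
The score of the analyzer's view is $\mathbf E[\sum_is_i\mid Z]$. The trace of its Fisher information is therefore
$$J(\theta)=\mathbf E\Big\|\mathbf E\Big[\sum_is_i\,\Big|\,Z\Big]\Big\|^2 .$$

**Theorem III.1 (Information bound).** Every $(t,\varepsilon,\delta)$-private protocol with $b$ bits of feedback satisfies $J(\theta)\le100\,\Gamma(\pi)$, where
$$\Gamma(\pi)=\frac{6\lambda n\varepsilon^2}{\pi}+\frac{B^2(2b+8n\delta)}{\pi^2}.$$

For comparison, the local model allows $J=O(\lambda n\varepsilon^2)$ when $\delta=0$, and $b$ raw samples give $J\le B^2b$.

The proof weights each score by a function of that respondent's losses. Two kinds of weights leave the analyzer with little information.

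**Lemma III.2.** Let $\psi$ be a real function on subsets of $[K]$ with $|\psi|\le\beta$. Suppose that either

(a) $\psi$ vanishes on all sets of size greater than $t$, or

(b) $\mathbf E[\psi(S_i)\mid S_i\setminus T]=0$ for some $T$ with $|T|\le t$.

Then
$$\mathbf E\Big\|\mathbf E\Big[\sum_i\psi(S_i)s_i\,\Big|\,Z\Big]\Big\|^2\le6\lambda n\varepsilon^2\,\mathbf E[\psi(S_1)^2]+B^2\beta^2(2b+8n\delta).$$
This holds whenever the $S_i$ are i.i.d. and independent of the inputs, the setup and the fragments.

Case (a) concerns stranded respondents, and case (b) is the replay attack by the instances in $T$. The constant weight $1$ is a short sum of weights of these two kinds.

**Lemma III.3.** One can write $1=\psi_0+\dots+\psi_m$, where $\psi_0$ is of type (a) and the other terms are of type (b). Moreover, there are $\gamma_r\in(0,1]$ with $\sum_r\sqrt{\gamma_r}\le10$ such that
$$|\psi_r|\le\gamma_r/\pi\qquad\text{and}\qquad\mathbf E[\psi_r(S_1)^2]\le\gamma_r/\pi .$$

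The decomposition passes through many different coalitions, one after another. For this reason an honest majority does not escape the bound. Proofs are given in Appendix A.

**Correlated losses:** A respondent's uploads often fail together. The bound survives this.

**Corollary III.4.** Let the $S_i$ be i.i.d. from a distribution $\mu$. Suppose that $\mu(A\cap[j])\ge\nu>0$ for every $A$ in its support and every $j\in[K]$. Then $J(\theta)\le2K^2\,\Gamma(\nu)$, even for $t=1$.

For example, suppose that respondents upload in order and, with probability $\rho$, stop after a uniformly random number of uploads in $\{0,\dots,K-1\}$. Then $\nu=\rho/K$, and additional instances help only polynomially.

## IV. Lower Bounds for Histograms

We now apply Theorem III.1 to the main task of [1]. Proofs are given in Appendix B.

**Theorem IV.1 (Utility/feedback tradeoff).** Let $\delta\le\pi\varepsilon^2/k$. Every $(t,\varepsilon,\delta)$-private protocol with $b$ bits of feedback has error at least
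$$c\min\Big\{1,\sqrt{k/n^*}\Big\},\qquad\text{where }\ n^*=\frac{n\varepsilon^2}{k\pi}+\frac b{\pi^2}.$$

Once $n\ge k/\varepsilon^2$, a trusted curator has error $O(\sqrt{k/n})$. If $n\varepsilon^2/k$ and $k\pi/\varepsilon^2$ exceed a large constant, matching the curator requires $b=\Omega(\pi^2n)$.

Accuracy in [1] is measured in the $\ell_\infty$ norm. Without feedback, we also obtain the correct logarithmic factor for that norm.

**Theorem IV.2 (Heavy hitters).** Let $k\ge5$ and $\pi n\ge\log_2k$. Every $(t,\varepsilon,0)$-private protocol without feedback satisfies
$$\sup_P\mathbf E\|\hat P-P\|_\infty\ge c\min\Big\{1,\frac1\varepsilon\sqrt{\frac{\pi\log k}n}\Big\}.$$

## V. Fragmenting with Cancelling Noise

The protocols in this section assemble standard tools: threshold and replicated secret sharing [22], [23], cancelling masks [12], [13], differentially private additive shares [14], and divisible noise [5]. Proofs are given in Appendix C.

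We assume $\pi\le1/2$. Let $\mathcal L$ be the distribution on $\mathbb Z^k$ with mass proportional to $e^{-\varepsilon\|z\|_1/4}$. Its coordinates have variance $\sigma^2\le32/\varepsilon^2$, and adding it to a sum of one-hot vectors is $\varepsilon/2$-DP. Arithmetic is modulo a large prime $M$. A *share* is a coordinatewise Shamir share of degree $t$. Let $g_i$ indicate that respondent $i$ is not stranded.

> **Algorithm 1: No feedback.**
> 1. The dealer draws $r_1,\dots,r_n,\xi\sim\mathcal L$, shares each $r_i$ among the instances, and publishes $r_0=\xi+\sum_ir_i$.
> 2. Respondent $i$ sends a share of $e_{x_i}$ to each instance.
> 3. For each delivered fragment, the instance outputs the sum of its shares of $e_{x_i}$ and $r_i$.
> 4. The analyzer reconstructs $y_i=e_{x_i}+r_i$ whenever $g_i=1$, and outputs $(\sum_ig_iy_i-r_0)/((1-\pi)n)$.

> **Algorithm 2: Feedback about $m$ respondents.**
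> 1. The dealer shares uniform masks $r_1,\dots,r_m\in\mathbb Z_M^k$ and one $\xi\sim\mathcal L$.
> 2. Steps 2 and 3 of Algorithm 1 are run for $i\le m$. The analyzer broadcasts $(g_1,\dots,g_m)$.
> 3. Each instance outputs its share of $r_0=\xi+\sum_{i\le m}g_ir_i$.
> 4. The analyzer outputs $(\sum_{i\le m}g_iy_i-r_0)/((1-\pi)m)$.

**Theorem V.1 (Privacy and utility guarantees).** Both algorithms are $(t,\varepsilon,0)$-private.

1. Algorithm 1 has error $O\big(\sqrt{k/n}+\frac k{n\varepsilon}\sqrt{1+\pi n}\big)$. If $\pi n\ge\log_2k$, its expected $\ell_\infty$ error is $O\big(1/\sqrt n+\varepsilon^{-1}\sqrt{\pi\log k/n}\big)$.
2. Algorithm 2 has error $O\big(\sqrt{k/m}+\frac k{m\varepsilon}\big)$. It uses $m\,h(\pi)$ bits of feedback, where $h$ is the binary entropy function.

**Corollary V.2 (Optimal error).** Let $\delta\le\pi\varepsilon^2/k$.

1. Without feedback, the optimal error is, up to universal constants,
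$$\min\Big\{1,\ \sqrt{\frac kn}+\frac k{n\varepsilon}\sqrt{1+\pi n}\Big\}.$$
2. For $n\ge k^2/\varepsilon^4$ and every $b\ge0$, the optimal error is, up to constants that depend only on $\pi$,
$$\sqrt{\frac{k}{\min\{n,\ n\varepsilon^2/k+b\}}}.$$

The first rate is what one would get by dividing the population into crowds of size $\min\{n,1/\pi\}$, each with its own trusted curator. The second says that a bit of feedback is worth a constant number of raw samples.

**Plain shufflers:** For fixed $K$, the first rate needs neither a dealer nor instances that compute. The difficulty is that the set of instances at which a message appears reveals part of its sender's loss pattern. Respondents must therefore supply noise for every such set.

Put $n_0=\lceil nq^{K-t}/2\rceil$. Let $\mathcal L_0$ be the symmetric distribution whose $n_0$-fold convolution is $\mathcal L$; its coordinates are differences of independent negative binomial variables. Below, $T$ ranges over the $t$-subsets of $[K]$, and $T_0$ is a fixed one.

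> **Algorithm 3: Plain shufflers.**
> 1. Respondent $i$ draws $z_{i,T}\sim\mathcal L$ for each $T\ne T_0$, and sets $z_{i,T_0}=e_{x_i}-\sum_{T\ne T_0}z_{i,T}$. She addresses $z_{i,T}$ to all instances outside $T$.
> 2. For each $T$ and each nonempty $U\subseteq[K]\setminus T$, she draws $\xi_{i,T,U}\sim\mathcal L_0$ and addresses it to the instances in $U$.
> 3. She splits every coordinate of these vectors into $\ell$ additive pieces. Each piece is labelled with its coordinate, with $T$ and with a fresh random tag. A copy goes to each of its addressees.
> 4. Each instance shuffles the pieces it received.
> 5. The analyzer removes duplicates, sums the pieces by coordinate, and divides by $(1-\rho^{K-t})n$.

**Theorem V.3 (Utility/privacy tradeoff).** Let $0<\delta<1$ and $nq^{K-t}\ge8\ln(2/\delta)$. For a suitable $\ell=O(K+\log(Mnk/\delta))$, Algorithm 3 is $(t,\varepsilon,\delta)$-private and has error
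$$O\Big(\sqrt{\frac kn}+\frac k{n\varepsilon}\sqrt{8^K+q^{-t}\pi n}\Big).$$

## VI. Numerical Evaluation

The table evaluates our formulas for $\rho=1\%$ and $n=2\cdot10^8$, about the size of the heavy-hitter dataset in [1]. It does not report an experiment. The last column is the standard deviation of the noise on each count in Algorithm 1, in units of $\sigma$.

| $K$ | $t$ | Crowd size $1/\pi$ | Noise $\sqrt{1+\pi n}$ |
|---|---|---|---|
| 2 | 1 | 50 | 1,995 |
| 3 | 1 | 3,356 | 244 |
| 4 | 1 | $2.5\cdot10^5$ | 28 |
| 5 | 2 | $1.0\cdot10^5$ | 44 |
| 6 | 1 | $1.7\cdot10^9$ | 1.06 |

With two uncoordinated instances, the effective crowd has about fifty members. Under independent losses it grows exponentially with the number of honest instances, whereas averaging independent report fragments gains at most a factor of $K$.

## VII. Conclusions

Instances that may be compromised, and that may lose fragments, need linear coordination to provide central accuracy. Without coordination, the loss rate caps the useful size of a crowd at $1/\pi$.

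One gap remains. In the regime of Section IV, we show that central accuracy needs $\Omega(\pi^2n)$ bits of feedback and that $O(n\pi\log(1/\pi))$ bits suffice. We have not determined the correct dependence on $\pi$.

## Appendix

### A. Deferred details from Section III

We first bound what a private view reveals about one score.

**Lemma A.1.** If $V$ is $(\varepsilon,\delta)$-DP as a function of $x_i$, then
$$\|\mathbf E[s_i\mid V]\|^2\le6\lambda\varepsilon^2+\eta(V)$$
for some $\eta\ge0$ with $\mathbf E\,\eta(V)\le8B^2\delta$.

*Proof.* Write $s_i=s(x_i)$. Let $L(x,v)=\Pr[V=v\mid x_i=x]/\Pr[V=v]$, and let $\bar L$ be $L$ clipped to $[e^{-\varepsilon},e^\varepsilon]$. Let $\mathbf E_x$ denote the average over $x\sim P_\theta$, and put $w(v)=\mathbf E_x|L-\bar L|$. Then $w(v)\le\mathbf E_x|L-1|\le2$.

The law of $V$ is a mixture of its conditional laws, so it is $(\varepsilon,\delta)$-indistinguishable from each of them. Hence $\mathbf E\,w(V)\le2\delta$.

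Since $\mathbf E_xs(x)=0$,
$$\mathbf E[s_i\mid V=v]=\mathbf E_x[s(x)(\bar L-1)]+\mathbf E_x[s(x)(L-\bar L)].$$
The first term has norm at most $\sqrt\lambda\,(e^\varepsilon-1)\le\sqrt{3\lambda}\,\varepsilon$, by Cauchy–Schwarz in each direction. The second has norm at most $Bw(v)$. The claim follows with $\eta=4B^2w$. ∎

*Proof of Lemma III.2.* Within this proof, write $\psi_i=\psi(S_i)$ and $X=\sum_i\psi_is_i$.

**Case (a).** Let $D$ consist of $\omega$, $S$ and all delivered fragments. It determines $Z$. Given $\omega_0$, each respondent's input, fragments and losses are independent of those of the others and of the rest of the setup. Thus $\mathbf E[X\mid D]=\sum_i\psi_ia_i$, where
$$a_i=\mathbf E\big[s_i\mid\omega_0,S_i,(Y_{ij})_{j\in S_i}\big].$$
Given $(\omega_0,S)$, the $a_i$ are independent and centered. By Jensen's inequality,
$$\mathbf E\|\mathbf E[X\mid Z]\|^2\le\sum_i\mathbf E[\psi_i^2\|a_i\|^2].$$

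Fix a set $A$ with $|A|\le t$. The variable $(\omega_0,(Y_{ij})_{j\in A})$ is part of $V_A$, so it is $(\varepsilon,\delta)$-DP. Together with $x_i$, it is independent of $S_i$. Lemma A.1 therefore gives $\mathbf E[\|a_i\|^2\mid S_i=A]\le6\lambda\varepsilon^2+8B^2\delta$, which proves this case.

**Case (b).** Put $\Lambda_i=S_i\cap T$, $\Lambda=(\Lambda_i)_i$ and $S^-=(S_i\setminus T)_i$. Define
$$G=(x,\omega,Y,S^-),$$
$$W=\big(\omega_0,\ (\omega_j)_{j\in T},\ (Y_{ij})_{i\in[n],\,j\in T},\ S^-,\ (O_j)_{j\notin T},\ F\big).$$
The pair $(W,\Lambda)$ determines $V_T$, and $V_T$ determines $(W,\Lambda)$. Also, $W$ is a function of $(G,F)$, because an honest instance learns about $\Lambda$ only through the feedback.

*Step 1: $G$ and $\Lambda$ are independent given $W$.* Fix a value $w$ of $W$. By induction on the rounds, $W=w$ holds exactly when both of the following hold.

- $G$ agrees with the first four components of $w$. Moreover, the honest instances, run on $G$ with the feedback recorded in $w$, produce the outputs recorded in $w$.
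- The analyzer and the instances in $T$, run on the data recorded in $w$ with deliveries $\Lambda$, produce the feedback recorded in $w$.

The first condition involves only $G$, and the second only $\Lambda$. The variables $G$ and $\Lambda$ are independent given $S^-$, which $w$ fixes. Conditioning on a product event preserves this independence.

*Step 2: An orthogonal decomposition.* Define
$$\mathcal A_i=\sigma(W,\Lambda,x_1,\dots,x_{i-1}),\qquad\mathcal B_i=\sigma(W,G,\Lambda_{i+1},\dots,\Lambda_n),$$
$$u_i=\mathbf E[s_i\mid W,x_{<i}],\qquad v_i=\mathbf E[\psi_i\mid W,\Lambda_{>i}].$$
Both $u_i$ and $v_i$ are measurable with respect to $\mathcal A_i$ and with respect to $\mathcal B_i$. By Step 1, $u_i=\mathbf E[s_i\mid\mathcal A_i]$ and $v_i=\mathbf E[\psi_i\mid\mathcal B_i]$.

Put $\Delta_i=(s_i-u_i)(\psi_i-v_i)$. Since $\psi_i$ is $\mathcal A_i$-measurable and $s_i$ is $\mathcal B_i$-measurable,
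$$\mathbf E[\Delta_i\mid\mathcal A_i]=\mathbf E[\Delta_i\mid\mathcal B_i]=0 .$$
The variables $\psi_js_j$ and $\Delta_j$ are $\mathcal A_i$-measurable for $j<i$, and $\mathcal B_i$-measurable for $j>i$. So $\Delta_i$ is orthogonal to both of them whenever $j\ne i$. The terms $\psi_is_i$ are pairwise orthogonal by independence. It follows that the variables
$$R_i=\psi_is_i-\Delta_i=v_is_i+(\psi_i-v_i)u_i$$
are pairwise orthogonal.

Since $Z$ is $\mathcal A_i$-measurable, $\mathbf E[\Delta_i\mid Z]=0$. Hence
$$\mathbf E[X\mid Z]=\mathbf E\Big[\sum_iR_i\,\Big|\,Z\Big].\tag{1}$$
Conditioning on $\mathcal B_i$ shows that the two terms of $R_i$ are orthogonal, and that $\mathbf E[(\psi_i-v_i)^2\|u_i\|^2]\le\mathbf E[\psi_i^2\|u_i\|^2]$. Therefore
$$\mathbf E\|\mathbf E[X\mid Z]\|^2\le\sum_i\mathbf E[\psi_i^2\|u_i\|^2]+B^2\sum_i\mathbf E[v_i^2].\tag{2}$$

*Step 3: Privacy bounds the first sum.* The inputs are independent and $W$ is a function of $V_T$. So $(W,x_{<i})$ is $(\varepsilon,\delta)$-DP as a function of $x_i$. By Lemma A.1,
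$$\mathbf E[\psi_i^2\|u_i\|^2]\le6\lambda\varepsilon^2\,\mathbf E[\psi_i^2]+8B^2\beta^2\delta .$$

*Step 4: Feedback bounds the second sum.* We have $\mathcal B_i=\sigma(G,F,\Lambda_{>i})$. Hypothesis (b) gives $\mathbf E[\psi_i\mid G,\Lambda_{>i}]=0$. So $|v_i|$ is at most $2\beta$ times the total variation distance between the laws of $\Lambda_i$ given $(G,F,\Lambda_{>i})$ and given $(G,\Lambda_{>i})$. By Pinsker's inequality and the chain rule, with information measured in nats,
$$\sum_i\mathbf E[v_i^2]\le2\beta^2\sum_iI(\Lambda_i;F\mid G,\Lambda_{>i})=2\beta^2I(\Lambda;F\mid G)\le2\beta^2b .$$
Substituting Steps 3 and 4 into (2) completes the proof. ∎

*Proof of Lemma III.3.* Partition $[K]$ into blocks $T_1,\dots,T_m$. All have size $t$ except possibly the last, which may be smaller. Let $\phi_0(A)=\mathbf 1[|A|\le t]/\pi$. Let $\phi_r$ be the average of $\phi_0$ over the deliveries to $T_1\cup\dots\cup T_r$, so that $\phi_m=1$. Set
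$$\psi_0=\phi_0,\qquad\psi_r=\phi_r-\phi_{r-1}\quad(1\le r\le m).$$
These sum to $1$. The function $\psi_0$ is of type (a) and satisfies both bounds with $\gamma_0=1$.

For $r\ge1$, the function $\phi_r$ is the average of $\phi_{r-1}$ over the deliveries to $T_r$. So $\psi_r$ is of type (b) with $T=T_r$. Put $\gamma_r=\Pr[\mathrm{Bin}((r-1)t,q)\le t]$. Both $\phi_{r-1}$ and $\phi_r$ take values in $[0,\gamma_r/\pi]$, so $|\psi_r|\le\gamma_r/\pi$. Since $\mathbf E\phi_{r-1}=1$, we also have $\mathbf E\psi_r^2\le\mathbf E\phi_{r-1}^2\le\gamma_r/\pi$.

Finally, let $N\sim\mathrm{Bin}(jt,q)$. Since $q\ge1/2$, Markov's inequality gives
$$\Pr[N\le t]\le3^t\,\mathbf E\,3^{-N}\le\big(3(2/3)^j\big)^t .$$
For $j\ge3$ this is at most $3(2/3)^j$. Hence $\sum_r\sqrt{\gamma_r}\le4+\sum_{j\ge3}\sqrt{3(2/3)^j}<10$. ∎

*Proof of Theorem III.1.* Write $\sum_is_i=\sum_r\sum_i\psi_r(S_i)s_i$. By Lemmas III.2 and III.3, the conditional expectation of the $r$-th term given $Z$ has $L^2$ norm at most $\sqrt{\gamma_r\Gamma(\pi)}$. The triangle inequality gives $\sqrt{J(\theta)}\le10\sqrt{\Gamma(\pi)}$. ∎

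*Proof of Corollary III.4.* Let $\mu_j$ be the law of $S_i\cap[j]$, and put $\phi_j=\mu_j/\mu$ on the support of $\mu$ and $\phi_j=0$ elsewhere. By hypothesis, $0\le\phi_j\le1/\nu$ and $\mathbf E\phi_j=1$. Also $\phi_K=1$ on the support, and $\phi_1$ is of type (a).

The measures $\mu_j$ and $\mu_{j-1}$ induce the same law on $A\setminus\{j\}$. So $\phi_j-\phi_{j-1}$ is of type (b) with $T=\{j\}$. Each of the $K$ terms in $1=\phi_1+\sum_{j\ge2}(\phi_j-\phi_{j-1})$ is bounded by $1/\nu$ and has second moment at most $2/\nu$. Apply Lemma III.2 and the triangle inequality. ∎

### B. Deferred details from Section IV

*Proof of Theorem IV.1.* Let $d=\lfloor k/2\rfloor$, and identify $2d$ of the bins with $[d]\times\{\pm\}$. For $\theta\in[-\frac12,\frac12]^d$, put
$$P_\theta(a,\pm)=\frac{1\pm\theta_a}{2d}.$$
The score at $(a,\pm)$ is $\pm e_a/(1\pm\theta_a)$, so we may take $B=2$ and $\lambda=4/(3d)$. Theorem III.1 and the bound on $\delta$ give
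$$J(\theta)\le\bar J:=\frac{2400\,n\varepsilon^2}{d\pi}+\frac{800\,b}{\pi^2}=O(n^*).$$

Let $\alpha^2=\min\{1/4,d/\bar J\}$. Give the variables $\theta_a/\alpha$ independent priors with density $\frac{15}{16}(1-z^2)^2$ on $[-1,1]$. This density has Fisher information $10$, so $J_0=10d/\alpha^2$.

Let $\hat\theta_a$ be $d(\hat P(a,+)-\hat P(a,-))$, clipped to $[-\alpha,\alpha]$. Lemma II.2 gives $\mathbf E\|\hat\theta-\theta\|^2\ge d\alpha^2/11$. Every coordinate of $\hat\theta-\theta$ has magnitude at most $2\alpha$, so
$$\mathbf E\|\hat P-P_\theta\|_1\ge\frac{\mathbf E\|\hat\theta-\theta\|_1}{d}\ge\frac{\mathbf E\|\hat\theta-\theta\|^2}{2\alpha d}\ge\frac\alpha{22}.\qquad∎$$

*Proof of Theorem IV.2.* Put $p=\log_2(k-1)$, so that $2\le p\le\pi n$. For $a\in[k-1]$, let $E_a$ be the event that $a$ is the unique maximizer of $\hat P$ on $[k-1]$. These events are disjoint. So when every input equals $k$, some $E_a$ has probability at most $2^{-p}$. Fix this $a$, and let $P_\theta$ put mass $\theta$ on $a$ and mass $1-\theta$ on $k$.

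For $0<\theta<1$ and any view $V$ that is $(\varepsilon,0)$-DP in $x_i$,
$$|\mathbf E[s_i\mid V=v]|=\frac{|\Pr[v\mid x_i=a]-\Pr[v\mid x_i=k]|}{\Pr_\theta[v]}\le e^\varepsilon-1\le2\varepsilon .$$

Consider a term $\psi_r$ from Lemma III.3, and return to the proof of Lemma III.2. In case (a), the sum $\sum_i\psi_r(S_i)a_i$ has independent centered terms given $(\omega_0,S)$. In case (b), the absence of feedback means that $v_i=0$ and that $u_i$ is a function of $G$. So the sum in (1) is $\sum_i\psi_r(S_i)u_i$, and it has independent centered terms given $G$.

In both cases the $i$-th term has magnitude at most $2\varepsilon|\psi_r(S_i)|$. Let $\zeta_i$ be independent uniform signs. Symmetrization, the contraction principle and Bernstein's moment inequality bound the $L^p$ norm of the sum by
$$4\varepsilon\Big\|\sum_i\zeta_i\psi_r(S_i)\Big\|_{L^p}=O\Big(\varepsilon\sqrt{\frac{pn\gamma_r}\pi}+\frac{\varepsilon p\gamma_r}\pi\Big)=O\Big(\varepsilon\sqrt{\frac{pn\gamma_r}\pi}\Big).$$
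The last step uses $p\le\pi n$. Summing over $r$, the score of $Z$ has $L^p$ norm at most $C\varepsilon\sqrt{pn/\pi}$.

By Hölder's inequality, the function $\theta\mapsto\Pr_\theta[E_a]^{1/p}$ is then Lipschitz with constant $C\varepsilon\sqrt{n/(\pi p)}$. It is at most $1/2$ at $\theta=0$. At
$$\theta=\min\Big\{1,\frac1{10C\varepsilon}\sqrt{\frac{\pi p}n}\Big\}$$
we therefore have $\Pr_\theta[E_a]\le0.6^p\le0.36$. Outside $E_a$, the $\ell_\infty$ error is at least $\theta/2$. ∎

### C. Deferred details from Section V

We take $M$ and the tags large enough that an overflow or a tag collision has probability at most $1/n$. We also project each estimate onto the simplex in the norm under consideration. It then suffices to bound errors over the integers, at the cost of a factor $2$ and an additive $2/n$. For privacy it suffices to consider $|T|=t$, since a smaller coalition sees part of a larger coalition's view.

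*Proof of Theorem V.1.*

**Privacy:** The shares held by $T$ are uniform and independent of all the shared secrets. A polynomial of degree $t$ is determined by $t$ shares and its secret. In both algorithms, $V_T$ can therefore be simulated from $S$, all the $y_i$, and $r_0$.

In Algorithm 1, these are equivalent to $S$, the vector $(e_{x_i}+r_i)_i$, and the value
$$\sum_iy_i-r_0=\sum_ie_{x_i}-\xi .$$
The last two are independent $\varepsilon/2$-DP releases. In Algorithm 2, the $y_i$ are uniform and independent of $(x,\xi,S)$. The only other information is $\sum_{i\le m}g_ie_{x_i}-\xi$, which is $\varepsilon/2$-DP.

**Utility:** In Algorithm 1,
$$\sum_ig_iy_i-r_0=\sum_ig_ie_{x_i}-\sum_i(1-g_i)r_i-\xi .$$
This has mean $(1-\pi)nP$ and total variance at most $n+k\sigma^2(\pi n+1)$. The $\ell_1$ bound follows from $\|\cdot\|_1\le\sqrt k\,\|\cdot\|$.

For the $\ell_\infty$ bound, the first sum deviates from its mean by at most $\sqrt n$ in expected Euclidean norm. In each coordinate, the remaining terms satisfy Bernstein's condition with total variance $O((\pi n+1)/\varepsilon^2)$ and scale $O(1/\varepsilon)$. Their expected maximum over the $k$ coordinates is $O((\sqrt{\pi n\log k}+\log k)/\varepsilon)$.

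In Algorithm 2, the numerator has mean $(1-\pi)mP$ and total variance at most $m+k\sigma^2$. The feedback consists of $m$ independent bits, each of entropy $h(\pi)$. ∎

*Proof of Corollary V.2.* Both lower bounds combine Theorem IV.1 with Lemma II.3. Algorithm 1 gives the upper bound in the first part, and in the second part when $b\le n\varepsilon^2/k$.

Otherwise $b>n\varepsilon^2/k\ge k/\varepsilon^2$. Run Algorithm 2 with $m=\min\{n,\lfloor b\rfloor\}$. Then $m\ge k/(2\varepsilon^2)$, so its error is $O(\sqrt{k/m})$. ∎

*Proof of Theorem V.3.*

**Privacy:** Fix $T$. Give the attacker all vectors and pieces whose label differs from $T$, together with their senders. This includes everything addressed to $T$. The revealed vectors $z_{i,T'}$ are $\varepsilon/2$-DP. If $T=T_0$, they are independent of the data. Otherwise the data enter only through $z_{i,T_0}$, where they are masked by the unrevealed $z_{i,T}\sim\mathcal L$. Given the revealed vectors, each $z_{i,T}$ equals $e_{x_i}$ plus a known vector.

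Now classify the vectors labelled $T$ by the set $U$ of instances that received their pieces. This classification is determined by $S$. The rest of the view is a randomized function of the multisets of pieces, one for each nonempty class and each coordinate.

By a Chernoff bound, except with probability $\delta/2$, at least $n_0\ge2$ respondents reach all instances outside $T$. On this event, every class $U\ne\emptyset$ contains at least $n_0$ noise vectors $\xi_{i,T,U}$. Its sum therefore includes an independent sample from $\mathcal L$. Each input affects at most one class, so the class sums are $\varepsilon/2$-DP.

Apply Lemma II.4 with $N=n2^K$ and $\gamma=\delta/(8k2^K)$. The multisets can then be simulated from the class sums, up to total variation distance $\delta/8$. By adaptive composition, the whole view is $(\varepsilon,\delta')$-DP with $\delta'=\delta/2+(1+e^\varepsilon)\delta/8\le\delta$.

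**Utility:** Let $g_{i,T}$ indicate that $z_{i,T}$ reached some instance. This fails with probability $\rho^{K-t}$. The analyzer's sum is
$$\sum_ig_{i,T_0}e_{x_i}+\sum_i\sum_{T\ne T_0}(g_{i,T}-g_{i,T_0})z_{i,T}+(\text{delivered noise vectors}),$$
which has mean $(1-\rho^{K-t})nP$. The three terms are uncorrelated, and the first has total variance at most $n$.

Since $\pi\ge\binom Kt\rho^{K-t}q^t$, the second has total variance at most
$$2n\binom Kt\rho^{K-t}k\sigma^2\le2q^{-t}\pi n\,k\sigma^2 .$$
The third has total variance at most $\binom Kt2^{K-t}(n/n_0)\,k\sigma^2\le2\cdot8^Kk\sigma^2$. The bound follows from $\|\cdot\|_1\le\sqrt k\,\|\cdot\|$. ∎
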